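# The cost of exact change rate inference in dynamic environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observer who does not know how quickly the environment changes must infer its transition rates along with its state. For $N$ states with asymmetric rates and a flat prior, Radillo et al. (2017) do so by updating the probability of every matrix of changepoint counts. This takes order $n^{d+1}$ arithmetic operations for $n$ observations, where $d=N(N-1)$. We show that exact inference can be made faster by a factor of $n$, up to logarithms, and that under the randomized Strong Exponential Time Hypothesis the exponent can be lowered no further. Our online algorithm uses $n^{d}(\log n)^{O(1)}$ integer operations when the horizon $n$ is known. Under the hypothesis, for every fixed $N\ge2$ and $\gamma>0$, no algorithm computes the exact marginal likelihood, or the exact sequence of state posteriors, in $O(n^{d-\gamma})$ steps. The lower bound concerns worst-case sequences of likelihoods and does not restrict approximate inference.

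## 1 Introduction

Decisions in a changing world should rest mostly on recent evidence. When the rates of change are known, an ideal observer discounts older evidence at a fixed cost per observation (Glaze et al., 2015; Veliz-Cuba et al., 2016). When the rates must be learned, the observer also has to account for how often the environment may have changed (Wilson et al., 2010).

Radillo et al. (2017) derived this observer for $N$ states with arbitrary unknown transition rates. Their update equation carries one probability for each matrix of changepoint counts. They found that the number of these matrices grows quadratically when $N=2$, and left the general growth rate undetermined. They then developed moment closure approximations. However, the size of one algorithm's table does not tell us how hard the problem is. The observer only needs the probabilities of $N$ states, and there could be a much shorter route to them.

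Earlier work does not exclude such a route. The count matrices have been enumerated in information theory (Jacquet et al., 2012). Han et al. (2024) use a similar dynamic program over counts to predict hidden Markov processes. Their computational lower bounds need the number of states or symbols to grow with the length of the sequence. The hardness of training probabilistic automata likewise uses a growing alphabet (Abe and Warmuth, 1992). Exact marginal likelihoods are integrals of polynomials over simplices (Lin et al., 2009), and such integration is NP-hard in general but polynomial in fixed dimension (Baldoni et al., 2011). We know of no earlier work that determines the exponent of exact inference in the present model.

We determine this exponent for every $N\ge2$, assuming the randomized Strong Exponential Time Hypothesis. It is $N(N-1)$, the number of unknown rates, when integer operations have unit cost. The lower bound has two parts. First, averaging over the rates does not erase the individual changepoint weights: they can be recovered, modulo a prime, from a few marginal likelihoods. Second, these weights can decide whether a Boolean formula is satisfiable. Each transition matrix over a finite field encodes a truth assignment, through whether certain $2\times2$ matrices have eigenvalues in that field. This encoding uses every rate, so nothing is lost in the exponent.

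Several ingredients are borrowed. Evaluating formulas by matrix products goes back to Barrington (1989), and random isolation to Valiant and Vazirani (1986). The distinction between $(p-1)$th and $(p+1)$th powers is familiar from Lucas sequences (Williams, 1982). Our algorithm applies relaxed and transposed polynomial multiplication (van der Hoeven, 2002; Bostan et al., 2003).

## 2 Optimal evidence accumulation for unknown transition rates

We use the model in Section 4 of Radillo et al. (2017). The state $H_t\in\{H^1,\dots,H^N\}$ is a Markov chain with $\epsilon^{ij}=\mathrm P(H_t=H^i\mid H_{t-1}=H^j)$. The initial state is uniform. The columns of $\epsilon$ have independent flat Dirichlet priors, and $\mathrm E$ denotes the average over this prior. Throughout, $N\ge2$ is fixed, $d=N(N-1)$, and constants may depend on $N$.

Observation $\xi_t$ enters through its likelihoods $f_t=(f^1_t,\dots,f^N_t)$, where $f_t^i=f^i(\xi_t)$. These vectors are the input, and we take their entries to be integers of $O(\log n)$ bits. Rescaling $f_t$ does not affect the posterior. Every positive vector arises, up to scale, from a Gaussian observation in $\mathbb R^N$ whose mean in state $H^i$ is the unit vector $e_i$.

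A path $h$ has a changepoint matrix $a=a(h)$, where $a^{ij}$ counts its transitions from $j$ to $i$. Write $a_j=\sum_i a^{ij}$, $|a|=\sum_j a_j$, and $\epsilon^a=\prod_{i,j}(\epsilon^{ij})^{a^{ij}}$. The prior weight of the path is

$$
w(a)=\mathrm E[\epsilon^a]=\prod_{j=1}^N\frac{(N-1)!\,\prod_i a^{ij}!}{(a_j+N-1)!}. \tag{1}
$$

Define

$$
Q_t^i=\sum_{h_{1:t}:\,h_t=i}w(a(h))\prod_{u=1}^t f_u^{h_u},\qquad Q_t=\sum_iQ_t^i .
$$

Then $Q_t/N$ is the marginal likelihood, and the posterior is $\mathrm P_t(H^i)=Q_t^i/Q_t$. With $M=((n+N)!)^N$, each $MQ_t^i$ for $t\le n$ is an integer of $O(n\log n)$ bits.

**Cost of a computation.** We count the steps of a random access machine with words of $O(\log n)$ bits. We also give the machine *long registers*. These hold arbitrary integers and can be added, subtracted or multiplied in one step. They can be loaded from words and used as output, but cannot be tested. Ordinary algorithms are a special case.

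The randomized Strong Exponential Time Hypothesis (SETH) states that for each $\gamma>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $m$ variables in time $O(2^{(1-\gamma)m})$ (Impagliazzo and Paturi, 2001; Calabro et al., 2009).

**Theorem 1.** *Assume randomized SETH, and fix $N\ge2$ and $\gamma>0$. No bounded-error algorithm performs either of the following tasks in $O(n^{d-\gamma})$ steps on all inputs with integer likelihoods $1\le f_t^i\le n^{d+1}$:*

*(a) computing $MQ_n$, in binary or in a long register;*

*(b) writing the posteriors $\mathrm P_t(H^i)$, $t\le n$, as fractions in binary.*

**Theorem 2.** *Given the horizon $n$, a deterministic algorithm places $MQ_t^1,\dots,MQ_t^N$ in long registers after each observation, and before reading the next, using $n^d(\log n)^{O(1)}$ steps in total.*

We first describe the changepoint matrices, and prove Theorem 2 in Section 4. Sections 5 and 6 prove Theorem 1.

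## 3 Changepoint matrices and linear update equations

Call a nonnegative integer matrix *balanced* if, for every $i$, row $i$ and column $i$ have the same sum. Let $\mathcal C_s$ be the set of balanced matrices with total $s$, and $\mathcal C_s^+$ the subset with positive entries. Closed paths have balanced changepoint matrices. Conversely, Euler's theorem turns each member of $\mathcal C_s^+$ into a closed path from state 1, in linear time.

A member of $\mathcal C_s$ is determined by the $d$ entries in columns $2,\dots,N$. If these entries are within $s/(4N^4)$ of $s/N^2$, the first column they determine is positive. Hence both sets have size $\Theta(s^d)$, as is known (Jacquet et al., 2012). Any path can be closed by one more transition. The update equation of Radillo et al. therefore has $\Theta(t^d)$ terms at time $t$, and costs $\Theta(n^{d+1})$ operations overall.

**Lemma 3.** *The monomials $\epsilon^b$, $b\in\mathcal C_s$, are linearly independent as functions on the positive stochastic matrices.*

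*Proof.* Let $X$ be a positive matrix with Perron root $\lambda$ and left Perron vector $u$. Then $\epsilon^{ij}=u_iX^{ij}/(\lambda u_j)$ is stochastic, and $X^b=\lambda^s\epsilon^b$ for all $b\in\mathcal C_s$. A linear relation on stochastic matrices would thus hold on all positive matrices, so it is trivial. ∎

The usual Hankel rank argument (Carlyle and Paz, 1971) now gives an unconditional bound for linear update equations. These include the unnormalized recursion of Radillo et al.

**Proposition 4.** *Suppose that $x_t=B_t(f_t)x_{t-1}$, with $x_0$ fixed and each $B_t$ an arbitrary matrix-valued function. If a fixed linear function of $x_n$ equals $Q_n$ for all positive real likelihoods, then $\dim x_t\ge|\mathcal C_s^+|$, where $s=\min(t-1,n-t)$.*

*Proof.* Unit likelihood vectors force a path. Let the first $t$ observations force a closed path from state 1 with counts $b\in\mathcal C_s^+$, padded with transitions $1\to1$. Let the others do the same for $b'\in\mathcal C_s^+$. Then $Q_n=\mathrm E[(\epsilon^{11})^{n-1-2s}\epsilon^b\epsilon^{b'}]$.

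By Lemma 3 these values form a nonsingular Gram matrix. It stays nonsingular when the zero likelihoods are replaced by small positive numbers. It also factors through the space containing $x_t$, which gives the bound. ∎

Thus no change of basis in the update equation saves more than a constant factor at $t=n/2$.

## 4 A faster exact observer

We can nevertheless save a factor of $n$ by updating most of the table only occasionally.

*Proof of Theorem 2.* Substitute $\epsilon^{jj}=1-\sum_{i\ne j}\epsilon^{ij}$, and work with polynomials in the $d$ off-diagonal rates. Put $F_t=\operatorname{diag}(f_t)$, $V_1=f_1$ and $V_{t+1}=F_{t+1}\epsilon V_t$. Then $Q_t^i=\mathrm E[V_t^i]$.

We process observations $t+1,\dots,t+L$ by a recursive procedure. It receives the table

$$
\Phi(b)=M\,\mathrm E[\epsilon^bV_t],\qquad |b|\le L,
$$

where $b$ has zero diagonal. It produces the $L$ required outputs and returns the polynomial matrix $F_{t+L}\epsilon\cdots F_{t+1}\epsilon$.

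If $L=1$, the output $MF_{t+1}\mathrm E[\epsilon V_t]$ is a linear combination of table entries. Otherwise split $L=L_1+L_2$ as evenly as possible. Process the first part using the entries with $|b|\le L_1$, and let $\Pi=\sum_c\Pi_c\epsilon^c$ be the matrix returned. The table for the second part is

$$
\Phi'(b)=\sum_{|c|\le L_1}\Pi_c\,\Phi(b+c),\qquad |b|\le L_2 .
$$

Process the second part, and return the product of the two matrices.

Both $\Phi'$ and this product require $O(1)$ multiplications of polynomials in $d$ variables, of degree at most $L$ in each. For $\Phi'$, we first reverse the exponents of $\Pi$. Kronecker substitution makes these polynomials univariate, of degree $O(L^d)$. Polynomials of degree $D$ over any ring can be multiplied in $O(D\log D\log\log D)$ ring operations (Cantor and Kaltofen, 1991). Summing over the recursion gives $n^d(\log n)^{O(1)}$ steps.

We start at $t=1$ with $L=n-1$ and $\Phi(b)=Mw(b)f_1$. By Eq. (1), these entries are products of numbers of the form $j!$ and $(n+N)!/j!$, which can be tabulated without division. Observations are read only when $L=1$, and in order. ∎

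## 5 Recovering changepoint weights from the marginal likelihood

Suppose from now on that an algorithm excluded by Theorem 1 exists. We may take $\gamma\le1$. We will show that it reveals the total likelihood of the paths with any given changepoint matrix, modulo a prime.

### 5.1 A congruence for the prior

Let $J$ be the matrix of ones, and let $T(\epsilon)$ be the sum of the principal minors of order $N-1$ of $I-\epsilon$. Expanding the determinants into cycles gives

$$
T(\epsilon)=\sum_\mu\kappa_\mu\epsilon^\mu, \tag{2}
$$

where the $\kappa_\mu$ are integers and each $\mu$ is balanced, with $|\mu|<N$. By the matrix-tree theorem, $T$ is positive on positive stochastic matrices. For a positive balanced matrix $a$, define

$$
W(a)=\mathrm E[T(\epsilon)\epsilon^{a-J}]=\sum_\mu\kappa_\mu\,w(a-J+\mu). \tag{3}
$$

A rational number is *$p$-integral* if its denominator is prime to $p$. Such numbers have residues modulo $p$. The following Lucas-type congruence is proved in Appendix A.1.

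**Lemma 5.** *Let $p>N$ be prime.*

*(i) If $a$ is a nonnegative integer matrix with $|a|+N<p^2$, then $p^dw(a)$ is $p$-integral.*

*(ii) If $a$ is positive and balanced, $p$ divides $|a|$, and $|a|<p^2$, then modulo $p$,*

$$
p^dW(a)\equiv\begin{cases}W(a/p)&\text{if $p$ divides every entry of $a$},\\ 0&\text{otherwise.}\end{cases}
$$

Thus the prior, after multiplication by $T$, selects the changepoint matrices divisible by $p$.

### 5.2 Selecting one changepoint matrix

A *word* of degree $\ell$ over $\mathbb F_p$ is a polynomial in the entries of an $N\times N$ matrix $X$ of the form

$$
Z(X)=e_1^{\mathsf T}XD_{\ell-1}X\cdots D_1Xe_1=\sum_{a\in\mathcal C_\ell}z_aX^a,
$$

specified by diagonal matrices $D_i$ over $\mathbb F_p$. The coefficient $z_a$ is the total likelihood of the closed paths from state 1 with changepoint matrix $a$. A product of words is a word, since $e_1e_1^{\mathsf T}$ is diagonal.

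For a positive integer $s$, put $\sigma=(s+1)N^2$ and

$$
\Gamma=\big(W(b+b')\big)_{b,b'\in\mathcal C^+_\sigma}.
$$

This is the Gram matrix of the monomials $\epsilon^b$ for the positive weight $T(\epsilon)\epsilon^{-J}$. By Lemma 3 it is nonsingular. Eq. (6) in Appendix A.1 shows that $((2\sigma)!)^N\Gamma$ has integer entries of $s^{O(1)}$ bits. Its determinant $\Delta_s$ therefore has $s^{O(1)}$ bits and can be computed in time $s^{O(1)}$.

Call a prime $p$ *admissible for $s$* if $p>3\sigma$ and $p\nmid\Delta_s$. Only $s^{O(1)}$ primes are not admissible.

**Lemma 6.** *Suppose the algorithm above exists, and $p$ is admissible for $s$. Any coefficient of a word of degree $\ell\le ps$ can be computed, with bounded error, in ordinary time $p^{d-\gamma}(s\log p)^{O(1)}$.*

*Proof.* We first show that we can compute $p^dQ_n$ modulo $p$ within this time for inputs with $n\le2p\sigma$. Such inputs satisfy $n+N<p^2$.

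In case (a), let $p^\nu$ be the largest power of $p$ dividing $M$. Then $\nu\le N(n+N)/p=O(s)$. Simulating the long registers modulo $p^{\nu+1}$ costs $(s\log p)^{O(1)}$ per step and determines the required residue.

In case (b), summing over the last transition gives

$$
\sum_i \frac{\mathrm P_t(H^i)}{f_t^i}=\frac{Q_{t-1}}{Q_t},\qquad Q_0:=N .
$$

Fast multiplication of these ratios gives $Q_n$ in time nearly linear in the length of the output. In both cases, repetition and majority vote make errors negligible.

Now fix $a^*\in\mathcal C_\ell$. For $b'\in\mathcal C_\sigma^+$, put

$$
c=p(s+1)J-a^*+pb' .
$$

This matrix is balanced, its entries are at least $p$, and $\ell+|c|=2p\sigma$. Lift the entries of the $D_i$ to $\{0,\dots,p-1\}$, and use the same symbols $z_a$ for the resulting integer coefficients.

For each $\mu$ in Eq. (2), form a sequence of likelihood vectors. It consists of $e_1$, the diagonals of $D_1,\dots,D_{\ell-1}$, and $e_1$, followed by unit vectors forcing a closed path with counts $c-J+\mu$. Its length satisfies $p\le n\le2p\sigma$, and

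$$
Q_n=\sum_a z_a\,w(a+c-J+\mu).
$$

Replace every zero likelihood by $p^{d+1}$. The input now has the form required in Theorem 1. By Lemma 5(i), the residue of $p^dQ_n$ is unchanged.

Combining the residues with the coefficients $\kappa_\mu$, we obtain $p^d\sum_az_aW(a+c)$ modulo $p$. Each matrix $a-a^*+p(s+1)J$ is positive and balanced, with total $p\sigma$. So Lemma 5(ii) reduces this residue to

$$
\sum_{b\in\mathcal C_\sigma^+}y_b\,W(b+b'),\qquad y_b=z_{a^*+pb-p(s+1)J},
$$

where coefficients with a negative index are zero. Repeating for every $b'$ gives a linear system with matrix $\Gamma$, which is invertible modulo $p$. Its solution contains $y_{(s+1)J}=z_{a^*}$. We have used $s^{O(1)}$ inputs in all. ∎

### 5.3 Testing all transition matrices at once

Let $\mathcal X$ be the set of $N\times N$ matrices with entries in $\mathbb F_p^*$ whose first column consists of ones. It has $(p-1)^d$ members.

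**Lemma 7.** *Under the assumptions of Lemma 6, we can decide with bounded error whether a word of degree at most $p(s-3d)$ vanishes everywhere on $\mathcal X$, in time $p^{d-\gamma}(s\log p)^{O(1)}$.*

*Proof.* For any word $Z$ of degree at most $ps$,

$$
\sum_{X\in\mathcal X}Z(X)=(-1)^d\sum_a z_a,
$$

where the right side runs over the $a$ whose entries in columns $2,\dots,N$ are multiples of $p-1$. There are at most $(2s+1)^d$ such matrices, so Lemma 6 computes the sum. It remains to prevent cancellation.

For $j\ne1$ and $r\in\mathbb F_p$, take $D_1=\operatorname{diag}(e_j-re_1)$ and $D_2=\operatorname{diag}(e_i)$. The resulting word of degree 3 equals $X^{1i}(X^{ij}-r)$ on $\mathcal X$. Multiplying by it removes exactly the points with $X^{ij}=r$ from the support.

Treat the $d$ free entries in turn. For each, choose $g$ uniformly from $\{1,\dots,\lceil\log_2p\rceil+1\}$. Keep each value $r\in\mathbb F_p^*$ independently with probability $2^{-g}$, and remove the others. Suppose the entry takes $q\ge1$ values on the current support. One choice of $g$ satisfies $1/4<q2^{-g}\le1/2$, and for this choice exactly one of the $q$ values survives with probability at least $1/8$.

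A nonempty support is therefore reduced to a single point with probability $\Omega((\log p)^{-d})$. The sum is then nonzero. If the support was empty, the sum is always zero. The degree has grown by less than $3dp$, and $(\log p)^{O(1)}$ repetitions complete the test. ∎

## 6 Encoding satisfiability in the observations

Let $\varphi$ be a $k$-CNF formula on $m$ variables, with no empty or repeated clauses. We will construct a word that vanishes on $\mathcal X$ if $\varphi$ is unsatisfiable, and has a constant probability of not vanishing otherwise. We use a prime

$$
2\cdot2^{m/d}\le p\le4\cdot2^{m/d},
$$

to be fixed below, and assume that $m$ is large.

### 6.1 Truth values from eigenvalues

Choose diagonal matrices $D,D'$ and a scalar $\theta$, with all entries independent and uniform in $\mathbb F_p$. Write $R(r)=\operatorname{diag}(1,r)$, and define

$$
A(X)=\text{upper left $2\times2$ block of }XDXD'X,\qquad G(X)=A(X)R(\theta). \tag{4}
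$$

Consider a product $\Pi$ of $q$ matrices of this kind, with constant diagonal matrices between them. Then $X^{1i}\,\Pi_{ij}\,X^{j1}$ is a word of degree $3q+2$: we pad each $2\times2$ diagonal matrix with zeros, and force the states at both ends. The factors $X^{1i}X^{j1}$ never vanish on $\mathcal X$, so we will omit them.

Let $\operatorname{disc}G=(\operatorname{tr}G)^2-4\det G$. Call $G$ *regular* if its determinant and discriminant are nonzero. A regular matrix has *bit* 1 if its discriminant is a square in $\mathbb F_p$, and bit 0 otherwise. In the first case its eigenvalues lie in $\mathbb F_p^*$. In the second they are exchanged by $\lambda\mapsto\lambda^p$. Diagonalizing gives

$$
\begin{array}{c|ccc}
&G^{p-1}&G^p&G^{p+1}\\ \hline
\text{bit }1&I&G&G^2\\
\text{bit }0&(\det G)\,G^{-2}&(\det G)\,G^{-1}&(\det G)\,I
\end{array} \tag{5}
$$

Call $G$ *good* if it is regular and all entries of $G$ and $G^2$ are nonzero. The entries of $G^{-1}$ and $G^{-2}$ are then also nonzero.

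Let $\mathcal X'=\{X\in\mathcal X:X^{12}\ne X^{22}\}$. Its size is $(p-1)^{d-1}(p-2)\ge2^m$. The bits at distinct points of $\mathcal X'$ are nearly independent, as we prove in Appendix A.2.

**Lemma 8.** *Fix distinct $X,X'\in\mathcal X'$ and $\beta\in\{0,1\}$. The probability that $G(X)$ is good with bit $\beta$ is $\frac12+O(p^{-1/2})$. The probability that $G(X)$ and $G(X')$ are both good with bit $\beta$ is $\frac14+O(p^{-1/2})$. The implied constants are absolute.*

### 6.2 The observation sequence

Draw an independent matrix $G_v$ as in Eq. (4) for each variable $v$ of $\varphi$. Its bit at $X$ will be the truth value of $v$. The word $Z$ is a product of two kinds of factors.

**Variable factors.** For each $v$, write $G=G_v$ and choose an independent uniform $\rho_v\in\mathbb F_p$. Include the factor

$$
G_{11}\,G_{22}\,(G^p)_{21}\,\big(GR(\rho_v)K\big)_{21},
\qquad K=G\prod_{r\in\mathbb F_p^*}\big(R(r)G\big),
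$$

where the product is taken in any fixed order.

This factor vanishes whenever $G$ is not regular. If the discriminant is zero, then $G$ is a scalar matrix plus a matrix with square zero, so $G^p$ is scalar. If $G$ is singular, then $GR(r)G=(G_{11}+rG_{22})G$. In that case either $G_{11}G_{22}=0$, or one value of $r\in\mathbb F_p^*$ makes $K=0$.

**Clause factors.** Represent the literal $v$ by $G_v^{p+1}$, and the literal $\neg v$ by $G_v^{p-1}$. For a clause whose literals are represented by $\Lambda_1,\dots,\Lambda_j$, choose fresh uniform $r_1,\dots,r_{j-1}\in\mathbb F_p$ and include

$$
\big(\Lambda_1R(r_1)\Lambda_2\cdots R(r_{j-1})\Lambda_j\big)_{21}.
$$

By Eq. (5), a false literal is represented by a scalar matrix. If $G_v$ is good, a true literal is represented by a matrix with no zero entry.

There are at most $(2m+1)^k$ clauses. Hence $Z$ has degree at most $p(s-3d)$ for some $s=m^{O(1)}$ that depends on $m,k,N$ but not on $p$. We now fix $p$ to be admissible for this $s$. The prescribed range contains exponentially many primes, and only $m^{O(1)}$ are excluded. A sieve finds a suitable one in time $2^{m/d}m^{O(1)}$.

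### 6.3 Proof of Theorem 1

Suppose that $Z(X)\ne0$ for some $X\in\mathcal X$. Every $G_v(X)$ is then regular, so the bits define an assignment. If this assignment violated a clause, the corresponding matrix product would be diagonal and its factor would vanish. Thus $\varphi$ is satisfiable.

Conversely, fix a satisfying assignment $u$. Let $Y$ count the points $X\in\mathcal X'$ at which every $G_v(X)$ is good with bit $u_v$. Put $\lambda=2^{-m}|\mathcal X'|\ge1$. The matrices $G_v$ are independent and $m=o(\sqrt p)$. Lemma 8 therefore gives

$$
\mathbb E[Y]=(1+o(1))\lambda,\qquad \mathbb E[Y^2]\le(1+o(1))(\lambda+\lambda^2),
$$

where $\mathbb E$ averages over the $G_v$. By the Cauchy–Schwarz inequality, $Y>0$ with probability at least $\frac12-o(1)$.

Condition on matrices $G_v$ for which $Y>0$, and fix a point $X$ counted by $Y$. We claim that $Z(X)$ is a nonzero polynomial in the remaining random scalars.

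In a variable factor, the first three terms are nonzero by goodness and Eq. (5). The last equals $G_{21}K_{11}+\rho_vG_{22}K_{21}$. This is a nonzero polynomial in $\rho_v$ because $K$ is invertible.

In a clause factor, suppose that the $i$th literal is true. The coefficient of $r_1\cdots r_{i-1}$ is

$$
(\Lambda_1)_{22}\cdots(\Lambda_{i-1})_{22}\;(\Lambda_i)_{21}\;(\Lambda_{i+1})_{11}\cdots(\Lambda_j)_{11},
$$

which is nonzero. This proves the claim.

The polynomial has degree $m^{O(1)}$. A nonzero polynomial of degree $q$ vanishes at a uniform point with probability at most $q/p$ (Schwartz, 1980). Hence $Z(X)\ne0$ with conditional probability $1-o(1)$.

Repeating the construction a constant number of times and applying Lemma 7 decides $\varphi$ with bounded error. The total time is

$$
p^{d-\gamma}m^{O(1)}=2^{(1-\gamma/d)m}\,m^{O(1)} .
$$

The saving $\gamma/d$ does not depend on $k$. This contradicts randomized SETH. ∎

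## 7 Discussion

Changepoint matrices were introduced as a way to organize the ideal observer's computation. We have shown that, under randomized SETH, their number also determines its cost. The observer can avoid revising every entry after every observation. However, on the hardest sequences, exact inference takes essentially as many steps as there are entries in the final table. This already holds for two states with unequal rates, where the exponent is 2.

The result has three limitations. First, it concerns exact answers on worst-case inputs. The sequences we construct need not resemble data from the model, and the reduction uses far more digits than a decision requires. It does not limit moment closure, or the discretization of rates used in online learning (de Rooij and van Erven, 2009).

Second, the construction uses likelihoods from a set that grows with $n$, as continuous observations allow. We have not proved the same bound for a fixed finite observation alphabet.

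Third, the two bounds match when integer operations have unit cost. If we count bit operations, the algorithm in Section 4 can be run modulo an integer of $O(n\log n)$ bits, at total cost $n^{d+1+o(1)}$. Theorem 1 still applies, so the exponent of bit complexity lies between $d$ and $d+1$ under the same hypothesis. We leave its value open.

## Appendix

### A.1 Proof of Lemma 5

Write $\nu_p$ for the exponent of $p$ in a rational number. For $j<p^2$ we have $\nu_p(j!)=\lfloor j/p\rfloor$.

**Part (i).** The remainders modulo $p$ of the entries in column $j$ sum to at most $N(p-1)$. Hence

$$
\Big\lfloor\frac{a_j+N-1}{p}\Big\rfloor-\sum_i\Big\lfloor\frac{a^{ij}}p\Big\rfloor\le\Big\lfloor\frac{Np-1}{p}\Big\rfloor=N-1 .
$$

Summing over the columns in Eq. (1) gives $\nu_p(w(a))\ge-d$.

**A formula for $W$.** A tree with root $r$ assigns to each $j\ne r$ a successor $i(j)$, so that following successors always leads to $r$. Put

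$$
\tau_r(a)=\sum_{\text{trees with root }r}\ \prod_{j\ne r}a^{i(j)j}.
$$

The directed matrix-tree theorem (Chaiken, 1982) states that $\tau_r(a)$ is the $r$th principal cofactor of $\operatorname{diag}(a_1,\dots,a_N)-a$. In particular, $T(\epsilon)=\sum_r\tau_r(\epsilon)$ on stochastic matrices. If $a$ is balanced, then $\operatorname{diag}(a_1,\dots,a_N)-a$ has zero row and column sums. Its cofactors are then equal, and we write $\tau(a)$ for their common value.

By Eq. (1), adding one transition from $j$ to $i$ to the matrix $a-J$ multiplies its weight by $a^{ij}/a_j$. A tree uses each column other than its root once. Therefore

$$
W(a)=w(a-J)\sum_r\frac{\tau(a)\,a_r}{\prod_ja_j}
=((N-1)!)^N\,|a|\,\tau(a)\,\frac{\prod_{i,j}(a^{ij}-1)!}{\prod_ja_j!}. \tag{6}
$$

**Part (ii).** Write $a=pb-y$, with integer entries $0\le y^{ij}<p$. Then $\nu_p((a^{ij}-1)!)=b^{ij}-1$. Also $\nu_p(a_j!)=b_j$ if column $j$ of $y$ is zero, and $\nu_p(a_j!)\le b_j-1$ otherwise. Let $q$ be the number of zero columns of $y$.

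Suppose $q<N$. Compute $\tau(a)$ using a root whose column of $y$ is nonzero. Every tree then uses an entry of $a$ from each of the $q$ columns divisible by $p$, so $\nu_p(\tau(a))\ge q$. Since $p$ divides $|a|$, Eq. (6) gives

$$
\nu_p(W(a))\ge1+q+(|b|-N^2)-\big(|b|-(N-q)\big)=1-d .
$$

Thus $p^dW(a)\equiv0$.

Suppose instead that $q=N$, so $a=pb$. By Wilson's theorem, $(pj)!=p^jj!\,u_j$ with $u_j\equiv(-1)^j$. It follows that $(pj-1)!=p^{j-1}(j-1)!\,u_j$. We also have $|a|\tau(a)=p^N|b|\tau(b)$. Substitution in Eq. (6) gives

$$
p^dW(a)=W(b)\,\frac{\prod_{i,j}u_{b^{ij}}}{\prod_ju_{b_j}} .
$$

The numerator and denominator of the fraction are both congruent to $(-1)^{|b|}$. Finally, $W(b)$ is $p$-integral because $|b|<p$. ∎

### A.2 Proof of Lemma 8

Write $A=A(X)$ and $A'=A(X')$. We first regard their entries as bilinear forms in the diagonal entries of $D$ and $D'$:

$$
A_{gh}=\sum_{i,j}X^{gi}X^{ij}X^{jh}\,D_iD'_j .
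$$

All their coefficients are nonzero. The upper left $2\times2$ block of $X$ has determinant $X^{22}-X^{12}\ne0$. Taking $D=D'=\operatorname{diag}(1,1,0,\dots,0)$ thus shows that $\det A$ is a nonzero polynomial. The same statements hold for $A'$.

Next we show that $A_{11}A'_{22}\pm A'_{11}A_{22}$ are nonzero polynomials. The coefficient matrix of $A_{11}$ has the same rank as $X$, which is at least two. Hence $A_{11}$ is irreducible. It is not proportional to $A_{22}$, since that would make $X^{j2}$ independent of $j$.

If either polynomial were zero, unique factorization would therefore give $A'_{11}=\kappa A_{11}$ for a constant $\kappa$. Comparing coefficients,

$$
X'^{1i}X'^{ij}=\kappa X^{1i}X^{ij}\qquad\text{for all }i,j .
$$

Taking $i=j=1$ gives $\kappa=1$. Taking $j=1$ gives $X'^{1i}=X^{1i}$. Thus $X'=X$, a contradiction.

All these polynomials have degree at most four. So with probability $1-O(1/p)$ over $D,D'$, both $A$ and $A'$ are invertible with nonzero entries, and

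$$
(A_{11}/A_{22})^2\ne(A'_{11}/A'_{22})^2. \tag{7}
$$

Fix such $D,D'$. The discriminant of $G=AR(\theta)$ is the quadratic

$$
q(\theta)=(A_{11}+\theta A_{22})^2-4\theta\det A .
$$

Its own discriminant is $-16A_{12}A_{21}\det A\ne0$, so it has two distinct roots in the algebraic closure. The same holds for the quadratic $q'$ obtained from $A'$. By Eq. (7), the products of their roots differ. Hence none of $q$, $q'$ and $qq'$ is a constant multiple of a square.

Let $\chi$ be the quadratic character of $\mathbb F_p$. Weil's bound states that if a polynomial $g$ is not a constant multiple of a square, then

$$
\Big|\sum_{\theta\in\mathbb F_p}\chi(g(\theta))\Big|\le(\deg g-1)\sqrt p
$$

(Lidl and Niederreiter, 1997, Theorem 5.41). The averages of $\chi(q)$, $\chi(q')$ and $\chi(qq')$ are thus $O(p^{-1/2})$.

The entries of $G^2$ are

$$
A_{11}^2+\theta A_{12}A_{21},\quad \theta A_{12}(A_{11}+\theta A_{22}),\quad A_{21}(A_{11}+\theta A_{22}),\quad \theta A_{12}A_{21}+\theta^2A_{22}^2 .
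$$

It follows that $G(X)$, and likewise $G(X')$, is good for all but $O(1)$ values of $\theta$. Away from these values, the indicator that $G(X)$ has bit $\beta$ is $\frac12\big(1+(2\beta-1)\chi(q(\theta))\big)$. Averaging this expression, and its product with the corresponding expression for $X'$, proves both estimates. ∎
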